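# Hashing Compressed λ-Terms Modulo Context-Sensitive α-Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-sensitive α-equivalence compares two subterms of a λ-term together with the binders of their free variables. Known algorithms for it need the term as a tree, or as a graph with explicit binder edges. Proof assistants, however, store de Bruijn terms with syntactic sharing, and these can be exponentially smaller than either. We ask whether such a term must be unshared first, and show that it need not be. For a hash-consed term with $d$ vertices and binder depth $h$, we build the maximally shared graph in $O(dh+C)$ time, where $C$ is the size of that graph. Although $C$ can be exponential in $d$, we compute $C$, and the number of any subterm's class, in polynomial time. For a term given by a linear tree grammar with $g$ rules and de Bruijn indices below $k$, we compute a collision-free hash of any subterm in time polynomial in $g$ and $k$. This rests on the fact that $O(\log n)$ ancestors determine the class of a subterm in a term of size $n$. For grammars with indices written in binary, we show that the equivalence is coNP-complete.

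## 1 Introduction

This paper is about comparing the subterms of λ-terms that are too large to write out. Blaauwbroek, Olšák and Geuvers [4] introduced *context-sensitive α-equivalence*, which is bisimilarity on the syntax tree after every variable has been given an edge to its binder. They hash all subterms of a term of size $n$ modulo this relation in $O(n\log n)$ time. Merging the subterms with equal hashes yields the *maximally shared graph*.

Here $n$ is the size of the syntax tree. Systems such as Coq and Lean do not store that tree. They use de Bruijn indices and let syntactically equal subterms share memory. We ask whether the equivalence can be computed on the stored form directly.

### 1.1 Problem Description

Consider the term

$$\lambda\,u_m,\qquad u_0=\underline 0,\qquad u_{j+1}=u_j\,u_j. \tag{1}$$

Its hash-consed form and its maximally shared graph both have $m+2$ vertices. The tree between them has $2^{m+1}$ nodes, so an algorithm that unfolds its input takes exponential time.

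One might hope to compute one hash for each stored vertex. This fails, because a vertex means different things in different contexts. Take

$$\lambda\,b_m,\qquad b_0=\underline 0,\qquad b_{j+1}=\big(\lambda\,(\underline 1\ b_j)\big)\ \big(\lambda\,(b_j\ \underline 1)\big). \tag{2}$$

This term needs at most $5m+3$ vertices. Start at an occurrence of $\underline 0$ and move to its binder. The index $\underline 1$ under that binder leads to the next binder, and so on up to the root. At each level we can see whether we are in the left or the right alternative. The $2^m$ occurrences of $\underline 0$ are therefore pairwise inequivalent, although they are stored as one vertex.

Any graph with binder edges that is bisimilar to (2) has at least $2^m$ nodes. Algorithms for such graphs [6, 8] thus do not apply without an exponential conversion.

### 1.2 Shared Subterms versus Shared Contexts

Hash-consing shares repeated subterms. Tree grammars also share repeated contexts, so they can describe exponentially deep terms.

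Let $I=\lambda\,\underline0$, and let $X$ be $\underline 0$ wrapped in $2^m$ copies of the context $\lambda\,(\underline 1\ \Box)$. The terms

$$\lambda\,(I\ X)\qquad\text{and}\qquad\lambda\,(I\ I\ X) \tag{3}$$

have grammars with $O(m)$ rules. Their innermost variables are inequivalent. To observe this, one must jump from a variable to a binder more than $2^m$ times.

We therefore cannot afford to follow the bisimulation, or even to guess a path on which it fails. We will summarize the chain of jumps in two ways, one for hashing and one for certifying inequivalence.

### 1.3 Contributions

We prove the following.

- **Hash-consed terms.** Suppose the input has $d$ vertices and at most $h$ binders on any path. The maximally shared graph, with $C$ nodes, can be built in $O(dh+C)$ time (Theorem 3.3). In time polynomial in $d$, we can compute $C$ and map any subterm to the number of its class in $\{0,\dots,C-1\}$ (Theorem 3.4).
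- **Comparing two subterms.** On hash-consed terms this takes $O(dh)$ time. A truly subquadratic algorithm would give one for detecting directed cycles of every fixed length (Theorem 3.5).
- **Grammars with small indices.** The class of a subterm is determined by logarithmically many of its ancestors (Theorem 4.2). For a grammar with $g$ rules and indices below $k$, this gives a collision-free hash computable in time polynomial in $g$ and $k$ (Theorem 4.3).
- **Grammars with binary indices.** Here the equivalence is coNP-complete (Theorem 4.4), so the dependence on $k$ cannot be made logarithmic unless P = NP.

Section 2 gives the definitions. Sections 3 and 4 present the results for hash-consed terms and for grammars. Section 5 outlines the main arguments, and Appendix A contains all proofs.

## 2 Definitions

### 2.1 Terms, Nodes and Bisimilarity

We use the setting of [4]. Terms are given by $t::=\underline i\mid t\,t\mid\lambda\,t$. The size $|t|$ is the number of constructors in $t$, and $\mathrm{FV}(t)$ is its set of free indices, as seen from its root. Positions are words over $\{\downarrow,\swarrow,\searrow\}$.

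**Definition 2.1 (nodes).** A *node* $v=t\llbracket p\rrbracket$ is a closed term $t$ together with one of its positions $p$. The *subject* of $v$ is the subterm $t[p]$, and $|v|$ is the size of the subject. We write $v\cdot r$ for $t\llbracket pr\rrbracket$. A node counts as its own ancestor and descendant. A *binder* is a node whose subject is an abstraction.

**Definition 2.2 (context-sensitive α-equivalence).** A node $v$ has a transition labeled $x$ to $v\cdot x$ for each $x\in\{\downarrow,\swarrow,\searrow\}$ for which that node exists. A variable has a transition labeled $\uparrow$ to its binder. We write $\sim$ for bisimilarity in this system, and call its equivalence classes simply *classes*. The *maximally shared graph* of $t$ is the quotient of the nodes of $t$ by $\sim$.

**Observation 2.3.** The sizes of the ancestors of a node strictly increase towards the root. If $v\sim w$, then their subjects have the same positions, so $|v|=|w|$. Moreover, $v\cdot r\sim w\cdot r$ for each of these positions $r$.

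### 2.2 Free Binders and Homes

**Definition 2.4 (home).** A *free occurrence* of $v$ is a position $r$ such that $v\cdot r$ is a variable whose binder is a proper ancestor of $v$. These binders are the *free binders* of $v$, which we list from the inside out. The first of them is the *home* of $v$. A node without free binders is *closed*.

**Definition 2.5 (normalized subjects).** For an open term $u$, let $\mu(u)=\min\mathrm{FV}(u)$.

- $\mathrm{shape}(u)$ renumbers the free indices of $u$ as $0,1,2,\dots$, preserving their order.
- $\mathrm{tight}(u)$ lowers all free indices of $u$ by $\mu(u)$.
- For a node $v$, the term $\mathrm{sized}(v)$ is the subject of $v$ with each free occurrence replaced by a constant $\langle s\rangle$, where $s$ is the size of its binder.

Closed terms are left unchanged. We apply $\mathrm{FV}$, $\mu$, $\mathrm{shape}$ and $\mathrm{tight}$ to a node through its subject.

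**Example 2.6.** Let $v$ be the application in $\lambda\lambda\lambda\lambda\,(\underline1\ \underline3)$. Then $\mathrm{shape}(v)=\underline0\ \underline1$, $\mathrm{tight}(v)=\underline0\ \underline2$ and $\mathrm{sized}(v)=\langle5\rangle\ \langle7\rangle$.

**Lemma 2.7.** The following are equivalent.

1. $v\sim w$.
2. $\mathrm{sized}(v)=\mathrm{sized}(w)$, and for each free occurrence $r$ the binders of $v\cdot r$ and $w\cdot r$ are equivalent.
3. $\mathrm{shape}(v)=\mathrm{shape}(w)$, and for each $i$ the $i$-th free binders of $v$ and $w$ are equivalent.

**Lemma 2.8.**

(a) Equivalent nodes are both closed or have equivalent homes.

(b) If $v$ and $w$ are both closed or have the same home, then $v\sim w$ if and only if $\mathrm{tight}(v)=\mathrm{tight}(w)$.

### 2.3 Compressed Terms

**Definition 2.9 (hash-consed term).** A *hash-consed term* is a rooted ordered DAG with vertices labeled $\underline i$, $\lambda$ or $@$, which unfolds to a closed term $t$. It need not be minimal. We write $d$ for its number of vertices, $h$ for the largest number of λ-vertices on a path, and $C$ for the number of classes of $t$.

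We say *vertex* for the DAG and *node* for its unfolding. Each node has a vertex, and is specified by its position. Note that $h\le d$, that all indices are below $h$, and that $C\le|t|<2^d$.

**Definition 2.10 (grammar).** A *grammar* is a list of $g$ rules. Each defines a term symbol $T$ or a context symbol $K$ from earlier symbols:

$$T=\underline i,\qquad T=K[T'],\qquad K=\lambda\,\Box,\qquad K=\Box\ T,\qquad K=T\ \Box,\qquad K=K'[K''].$$

The last symbol denotes a closed term $t$. The contexts $\lambda\,\Box$, $\Box\ T$ and $T\ \Box$ are *layers*, and in the latter two, $T$ is the *side term*. Every context is a word of layers, outermost first, which we call its *spine*.

We have $|t|<2^g$. Indices are written in binary, and a node is specified by its preorder number.

Every linear straight-line context-free tree grammar can be brought into this form in polynomial time [12]. A hash-consed term is a grammar with at most $2d$ rules. A *straight-line program* is a context-free grammar that generates exactly one word. The context rules form such a program for each spine.

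**Lemma 2.11 (navigation).** Given a grammar and a node $v$, each of the following takes polynomial time.

(a) Adding $O(g)$ rules so that $t=P[T]$, where $T$ is the subject of $v$ and $P$ is the possibly empty context above it. Any given factor of a spine can likewise be given a symbol.

(b) Finding the topmost ancestor of $v$ whose size is below a given bound, the ancestor of a given size if there is one, or the binder at a given binder depth above $v$.

(c) Finding the letter at a given offset in the preorder word of $\mathrm{sized}(v)$.

## 3 Maximal Sharing of Hash-Consed Terms

Example (2) shows that a vertex does not determine a class. Lemma 2.8 tells us what is missing, namely the home. We first compute the information that depends on the vertex alone. Running times refer to a RAM whose words can address the input and the output.

### 3.1 Preprocessing

**Lemma 3.1.** In $O(dh)$ time we can compute $\mathrm{FV}(x)$, $\mu(x)$ and two identifiers in $\{1,\dots,d\}$ for all vertices $x$. Two vertices have the same first identifier exactly when their shapes are equal. They have the same second identifier, written $\mathrm{id}(x)$, exactly when their tight forms are equal.

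### 3.2 Building the Graph

We traverse the unfolding depth first, and stop descending whenever we meet a known class. The enclosing binders are kept on a stack. Each of them owns a table of the classes whose home it is.

**Definition 3.2 (sharing procedure).** Call `visit` on the root, with an empty stack and an empty global table. The top of the stack is `stack[0]`.

```
visit(x):
  table := global table          if x is closed
           stack[mu(x)].table    otherwise
  if table[id(x)] is defined: return table[id(x)]
  c := new graph node;  table[id(x)] := c
  if x is an index i:  add an up-edge from c to stack[i].node
  if x is y z:         add edges from c to visit(y) and visit(z)
  if x is lambda y:    push (node = c, table = empty)
                       add an edge from c to visit(y);  pop
  return c
```

The home is looked up as a particular stack entry, although we need it only up to equivalence. This is sufficient because the procedure never enters two equivalent binders.

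**Theorem 3.3 (correctness of `visit`).** The sharing procedure builds the maximally shared graph. Including preprocessing, it takes $O(dh+C)$ time.

On Example (1) this is $O(m)$. On a term without any sharing, $dh$ can be quadratic, and the algorithm of [4] is then the faster one.

### 3.3 Counting and Comparing Classes

By Lemma 2.8(a), the classes form a forest in which the parent of a class is the class of its home. The roots are the closed classes. This forest may be exponentially large, but the size of each of its subtrees depends only on a vertex.

For a λ-vertex $x$, consider the open vertices $y$ that can be reached from the body of $x$ by a path that passes exactly $\mu(y)$ λ-vertices before arriving at $y$. Let $M(x)$ contain one of them for each value of $\mathrm{id}$ that occurs. For other vertices, let $M(x)=\emptyset$. Let $M_0$ contain one closed vertex for each value of $\mathrm{id}$ among closed vertices. Define

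$$N(x)=1+\sum_{y\in M(x)}N(y).$$

**Theorem 3.4 (counting).** We have $C=\sum_{y\in M_0}N(y)$. This number is computable with $O(d^2h)$ word operations and $O(d^2)$ additions of $d$-bit integers. Moreover, there is a bijection from the classes of $t$ to $\{0,\dots,C-1\}$ whose value at the class of a given node is computable in time polynomial in $d$.

**Theorem 3.5 (comparing).**

(a) Equivalence of two given nodes of a hash-consed term is decidable in $O(dh)$ time, and hence in $O(d^2)$ time.

(b) Suppose it is decidable in $O(d^{2-\varepsilon})$ time for some $0<\varepsilon<1$. Then for every fixed $c\geq 3$, a cycle of length $c$ in a directed graph with $m$ edges can be detected in $O(m^{2-\varepsilon}\log m)$ time.

The conclusion of (b) would contradict the $k$-Cycle Hypothesis [2]. None of our results assumes that hypothesis.

## 4 Hashing Grammar-Compressed Terms

In a grammar, the chain from a node to its home, the home of its home, and so on, can be exponentially long. We show that one node for each order of magnitude in size is enough.

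### 4.1 Signatures

**Definition 4.1 (anchors and signatures).** A node is *$s$-closed* if all of its free binders have size at least $s$. The *anchor* $a_s(v)$ is the deepest $s$-closed ancestor of $v$. The *signature* of $v$ is the list

$$\mathrm{sig}(v)=\big(\mathrm{sized}(a_1(v)),\ \mathrm{sized}(a_2(v)),\ \mathrm{sized}(a_4(v)),\ \dots\big),$$

which ends with the first anchor that is closed.

Note that $a_1(v)=v$. In a term of size $n$, every $s$-closed node with $s>n$ is closed. A signature therefore has at most $\lfloor\log_2n\rfloor+2$ entries.

**Theorem 4.2 (correctness of signatures).** For nodes $v$ and $w$ of arbitrary closed terms, $v\sim w$ if and only if $\mathrm{sig}(v)=\mathrm{sig}(w)$.

### 4.2 A Concrete Hash

The entries of a signature are exponentially large, but they have small grammars when the indices are small. These grammars depend on how the input was compressed, so we convert them to a canonical form.

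Concatenate the preorder words of the entries of $\mathrm{sig}(v)$, and split the result greedily from left to right. Each factor is either a new letter, or the longest prefix of the remainder that occurs in the part already read. Record a factor of the second kind by its length and its leftmost occurrence. This is the Lempel–Ziv factorization, and we define $\mathrm{hash}(v)$ to be its binary encoding.

**Theorem 4.3 (correctness of the hash).** We have $v\sim w$ if and only if $\mathrm{hash}(v)=\mathrm{hash}(w)$. If $v$ is a node of a grammar with $g$ rules and all indices below $k$, then $\mathrm{hash}(v)$ has $O(g^3k)$ bits and is computable in deterministic time polynomial in $g$ and $k$.

Like the hashes of [4], these can be computed independently for different terms and compared afterwards. For hash-consed terms, $k\le d$ and the time is polynomial.

### 4.3 Large Indices

**Theorem 4.4.** Given two grammars with binary indices and a node of each, deciding whether the nodes are equivalent is coNP-complete. Hardness holds for two nodes of a single term that contains only two distinct indices.

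Consequently, a hash as in Theorem 4.3 cannot be computed in time polynomial in $g$ alone unless P = NP.

The same reduction shows that ordinary α-equivalence of subterms is coNP-hard on grammars. In view of Example (3), it is the upper bound that needs an idea. It shows that taking the context into account does not raise the complexity.

## 5 Sketch of Correctness Proofs

For Theorem 4.2, we descend from the closed anchor to $v$. Consider a free binder of the anchor at scale $2^j$. If it lies above the next anchor, it is a free binder of that anchor, and its size identifies it. Otherwise it makes up more than half of that anchor, and its size identifies it again. So each anchor is determined by its sized subject and the class of the next one.

For Theorem 4.4, inequivalence is witnessed by an ancestor that $v$ can reach by jumps and that has no counterpart above $w$. Reachability means that certain intervals cover the binders in between. There are exponentially many intervals, but they arise from only $O(g)$ side terms. For each side term and each power of two, three of its free indices produce the same union of intervals as all its free indices of that magnitude. We guess these indices, and check the cover on the compressed spine.

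Both lower bounds reduce from the question whether a given binder is used at all.

## 6 Related and Future Work

*Sharing modulo α-equivalence.* The closest work is [4], together with the hashing scheme of Maziarz et al. [13] for ordinary α-equivalence. Both process every node of the tree. Condoluci, Accattoli and Sacerdoti Coen [6] test equality of shared terms in linear time, and Grabmayer and Rochel [8] compute maximal sharing in the presence of `letrec`. Their graphs have binder edges, so all copies of a shared node are equivalent from the outset. The difficulty in our setting is that this fails.

*Borrowed ideas.* Shapes are essentially McBride's co-de Bruijn representation [14], and they resemble the summaries of [13]. The innermost free binder plays a related role in [7, 8]. Naming a variable by a numerical measure of its binder appears in [3, 17]. The use of sizes and of a halving argument comes from the efficient algorithm of [4], and signatures adapt that argument to a single node.

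*Compressed trees.* Lohrey, Maneth and Peternek [11] decide bisimilarity of grammar-compressed trees in polynomial time. Their trees have no back edges. Theorem 4.4 shows that binder edges encoded by binary indices change the complexity, unless P = NP. Reductions from subset sum are standard for compressed words [10]. Our reduction from cycles adapts the triangle construction of Potechin and Shallit [15]. We know of no earlier treatment of context-sensitive α-equivalence on hash-consed or grammar-compressed de Bruijn terms.

*Future work.* We have not implemented the algorithms. We also leave open whether the classes of a grammar can be counted in time polynomial in $g$ and $k$.

## A Proofs

### A.1 Preliminary Lemmas

**Proof of Lemma 2.7.** *(1) implies (2).* By Observation 2.3, the subjects have the same positions. Let $r$ be a variable position. Since $v\cdot r\sim w\cdot r$, the two binders are equivalent and have the same size $s$.

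If $s>|v|$, both occurrences are free and both become $\langle s\rangle$. Otherwise the binders are $v\cdot q$ and $w\cdot q$, where $q$ is the unique prefix of $r$ with $|v\cdot q|=|w\cdot q|=s$. The two indices are then equal.

*(2) implies (3).* The free binders, listed from the inside out, have increasing sizes. So the shape arises from the sized subject by turning the $i$-th smallest constant into the $i$-th free index. The $i$-th free binders of $v$ and $w$ thus bind corresponding occurrences.

*(3) implies (1).* Add all pairs $(v\cdot r,w\cdot r)$ to $\sim$. Downward transitions stay among these pairs. Equal shapes imply that corresponding bound occurrences have binders $v\cdot q$ and $w\cdot q$ for the same $q$. Corresponding free occurrences have equivalent binders by hypothesis. The enlarged relation is therefore a bisimulation. ∎

**Proof of Lemma 2.8.** Part (a) follows from Lemma 2.7(3).

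For closed nodes, part (b) is Lemma 2.7. Suppose both nodes have home $B$. In both tight forms, the free index $j$ denotes the $j$-th binder on the path from $B$ to the root, counting $B$ as the zeroth. These binders have distinct sizes. So the tight forms are equal exactly when the sized subjects are equal. In that case corresponding free occurrences have the same binder, and Lemma 2.7 applies. ∎

**Proof of Lemma 2.11.** Compute bottom-up, for each symbol, its size, the length of its spine, its number of λ-layers, and the number of preorder letters before its hole. A factor of a spine is a concatenation of $O(g)$ symbols, which we find by descending to its two ends.

To locate $v$, maintain a context $P$ and a current term $K[T']$ that contains $v$. We stop when the current term is rooted at $v$.

- If $v$ lies in $T'$, append $K$ to $P$ and continue in $T'$.
- If $K=K'[K'']$ and $v$ lies in $K''$, append $K'$ and continue with $K''[T']$.
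- If $K=K'[K'']$ and $v$ lies in $K'$, continue with $K'$ and a new symbol for $K''[T']$.
- If $K$ is a layer and $v$ lies in its side term, append the opposite layer with side term $T'$, and continue in the old side term.

Each step moves to an earlier rule and adds $O(1)$ rules. This proves (a).

The ancestors of $v$ correspond to the suffixes of $P$. Size and binder depth are monotone along them, so (b) follows by binary search. For (c), locate the node at the given offset. If it is a variable, find its binder using (b) and compare the binder's size with $|v|$. ∎

### A.2 Hash-Consed Terms

**Proof of Lemma 3.1.** The sets $\mathrm{FV}(x)\subseteq\{0,\dots,h-1\}$ are computed bottom-up as bit vectors. For shapes, we give each vertex a key that determines its shape and is determined by it.

- All variables have the same key.
- The key of $\lambda\,y$ consists of the shape identifier of $y$ and one bit that says whether $0\in\mathrm{FV}(y)$.
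- The key of $y\,z$ consists of the two shape identifiers and a word. For each element of $\mathrm{FV}(y)\cup\mathrm{FV}(z)$, in increasing order, this word says whether it is free in $y$, in $z$, or in both.

Vertices of equal shape have equal height, so we process one height at a time. Keys have length $O(h)$ over an alphabet of size $O(d)$. Using one reusable bucket array, they can be grouped in time linear in their total length [5].

Finally, two open terms have equal tight forms exactly when they have equal shapes and equal sets $\{i-\mu:i\in\mathrm{FV}\}$. For closed terms the shape suffices. One more grouping gives $\mathrm{id}$. ∎

**Proof of Theorem 3.3.** Each call of `visit` corresponds to a node, and the stack holds the binders that are proper ancestors of that node. Call the node *expanded* if its call creates a graph node. All proper ancestors of a visited node are expanded.

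We prove by induction over the calls that a visited node $v$ finds a table entry exactly when an earlier expanded node is equivalent to $v$, and that the entry then belongs to such a node. This also shows that expanded nodes are pairwise inequivalent.

Suppose $v$ finds an entry created by $e$. Then $v$ and $e$ have the same tight form, and they are both closed or have the same home. By Lemma 2.8(b), $v\sim e$.

Conversely, suppose $v\sim e$ for an earlier expanded node $e$. By Lemma 2.8(a), both are closed or their homes are equivalent. The homes are expanded nodes, so by the induction hypothesis equivalent homes are identical. Lemma 2.8(b) now gives $v$ and $e$ the same $\mathrm{id}$. The table in question still exists, since it is global or belongs to an ancestor of $v$. Hence $v$ finds the entry of $e$.

Every node is equivalent to an expanded node, by induction on depth. Indeed, the root is expanded, and if $v\sim e$ with $e$ expanded, then the children of $v$ are equivalent to those of $e$, which are visited. The graph thus has one node per class, and its edges are the transitions of the expanded representatives.

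There are at most $2C+1$ calls. For the tables, allocate one array of length $d$ per stack depth. Stamp each entry with the graph node of the binder that owns it, so that a push need not clear the array. After $O(dh)$ initialization, each call takes constant time. ∎

**Proof of Theorem 3.4.** We first describe the children of the class of a binder $B$. Suppose $v$ has home $B'\sim B$, and write $v=B'\cdot r$. Then $B\cdot r\sim v$. By Lemma 2.8(a), the home of $B\cdot r$ has size $|B|$, so it is $B$. Every child class therefore has a member whose home is $B$ itself. By Lemma 2.8(b), the children correspond bijectively to the distinct tight forms of the nodes with home $B$.

A proper descendant of $B$ with vertex $y$ has home $B$ exactly when $y$ is open and exactly $\mu(y)$ binders lie strictly between the two nodes. So if $B$ has vertex $x$, the children correspond bijectively to $M(x)$. Likewise, the roots of the forest correspond to $M_0$.

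By induction on the height of $x$, the subtree at the class of any node with vertex $x$ has $N(x)$ elements. The formula for $C$ follows.

To compute $M(x)$, search the graph of pairs $(y,\ell)$, where $\ell<h$ counts the λ-vertices passed. This takes $O(dh)$ time for each $x$. The recurrence then needs $O(d^2)$ additions.

For the bijection, choose a representative for each class, from the top of the forest down. A root gets a node whose vertex is in $M_0$. If a class has a representative $e$ with vertex $x$, then each child gets a node with home $e$ and vertex in $M(x)$. Order siblings by the $\mathrm{id}$ of these vertices, and number the forest in preorder. The number of a child is that of its parent, plus one, plus the sum of $N$ over its earlier siblings.

Given $v$, use $\mu$ to find its chain of homes $B_0,\dots,B_m=v$, where $B_0$ is closed and $B_{i+1}=B_i\cdot r_i$ has home $B_i$. Let $e_i$ be the representative of the class of $B_i$, and $x_i$ its vertex. The $\mathrm{id}$ of the vertex of $B_0$ selects $x_0\in M_0$. As shown above, $e_i\cdot r_i$ is equivalent to $B_{i+1}$ and has home $e_i$. We find its vertex by following $r_i$ from $x_i$, and its $\mathrm{id}$ selects $x_{i+1}\in M(x_i)$. Summing along the way gives the number of the class of $v$. ∎

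**Proof of Theorem 3.5(a).** Maintain a partial map $\pi$ from the ancestors of $v$ to those of $w$, starting with $\pi(v)=w$. Go through the ancestors $u$ of $v$ from the bottom up. Whenever $\pi(u)$ is defined, reject if the shapes of $u$ and $\pi(u)$ differ. Otherwise map each free binder of $u$ to the corresponding free binder of $\pi(u)$, and reject if this conflicts with an earlier assignment.

If $v\sim w$, then Lemma 2.7 shows that all assigned pairs are equivalent. No conflict arises, because distinct ancestors of $w$ are inequivalent. If we never reject, Lemma 2.7 gives $u\sim\pi(u)$ by induction from the top down.

At most $h+1$ nodes are processed, each in $O(h)$ time. The positions have length below $d$, so the preprocessing bound dominates. ∎

### A.3 Signatures Characterize Bisimilarity

**Lemma A.1.** If $v$ is not $s$-closed and has home $B$, then $a_s(v)=a_s(B)$, this anchor is a binder, and $|a_s(v)|<s$. Furthermore, $v\sim w$ implies $a_s(v)\sim a_s(w)$.

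*Proof.* The home is the smallest free binder, so $|B|<s$. Every ancestor of $v$ strictly below $B$ has $B$ as a free binder, and is therefore not $s$-closed. Hence $a_s(v)=a_s(B)$. This node is either $B$ or, by induction on depth, another binder of size below $s$.

Now let $v\sim w$. Their sized subjects are equal, so both nodes or neither are $s$-closed. If both are, they are their own anchors. If neither is, pass to their homes, which are equivalent, and use induction on depth. ∎

**Proof of Theorem 4.2.** If $v\sim w$, then Lemmas A.1 and 2.7 show that corresponding anchors have equal sized subjects. Closedness is visible in the sized subject, so the two lists also end at the same place.

Conversely, suppose the signatures are equal. Write $u_j=a_{2^j}(v)$ and $u'_j=a_{2^j}(w)$. We prove $u_j\sim u'_j$ by downward induction on $j$. The case $j=0$ is the claim.

The last anchors are closed and have equal subjects, so they are equivalent. For the step, let $U=u_{j+1}$ and $U'=u'_{j+1}$, and assume $U\sim U'$. These are ancestors of $u_j$ and $u'_j$, respectively.

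If $U=u_j$, then $|U'|=|U|=|u_j|=|u'_j|$. So $U'=u'_j$, and we are done.

Otherwise $U\ne v$, and Lemma A.1 gives $|U|<2^{j+1}$. Take a free occurrence of $u_j$ with binder $B$, and let $B'$ be the binder of the corresponding occurrence of $u'_j$. The sized subjects are equal, so $B$ and $B'$ have the same size $s$. Since $u_j$ is $2^j$-closed, $s\ge2^j$. By Lemma 2.7 it suffices to show $B\sim B'$.

*Case $s\le|U|$.* Then $B=U\cdot q$ for some $q$, and $B'$ is a descendant of $U'$. Two distinct descendants of equal size are disjoint. Since $|U'|<2s$, the node $U'$ has at most one descendant of size $s$. Both $B'$ and $U'\cdot q$ have that size, so $B'=U'\cdot q\sim B$.

*Case $s>|U|$.* Then $B$ is a free binder of $U$. By Lemma 2.7, $U'$ has a free binder equivalent to $B$. That binder and $B'$ are ancestors of $w$ of size $s$, so they coincide. ∎

### A.4 Computing the Hash

We use two published facts about a word $W$ given by a straight-line program.

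- The Lempel–Ziv factorization of $W$ has no more factors than the size of the program [16].
- Whether a second word, also given by a straight-line program, occurs in $W$ is decidable in polynomial time [9].

**Proof of Theorem 4.3.** The hash determines the concatenated preorder word. That word determines the signature, because preorder words are self-delimiting. The first claim thus follows from Theorem 4.2. The computation has five steps.

*Step 1: testing $s$-closedness.* For a context symbol $K$, let $\Lambda(K)$ be its number of λ-layers, and let $\mathrm{FV}(K)$ be the set of free indices contributed by its side terms. For a term or context $X$,

$$\mathrm{FV}(K[X])=\mathrm{FV}(K)\cup\{\,i-\Lambda(K): i\in\mathrm{FV}(X),\ i\ge\Lambda(K)\,\}.$$

All these sets lie in $\{0,\dots,k-1\}$. With Lemma 2.11, we can therefore find the home of any node and test whether the node is $s$-closed.

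*Step 2: the deepest closed ancestor.* Let $e(u)=1+\max\mathrm{FV}(u)$, and let $e(u)=0$ if $u$ is closed. Read the spine above $v$ from the inside out with an automaton on the states $\{0,\dots,k\}$, starting in $e(v)$. State $0$ is absorbing. In a state $e>0$, a λ-layer leads to $e-1$, and a layer with side term $T$ leads to $\max(e,e(T))$.

After $m$ layers, the automaton is in state $0$ exactly when one of the $m+1$ deepest ancestors is closed. Its action can be tabulated bottom-up for each context symbol. Binary search on $m$ then finds the deepest closed ancestor.

*Step 3: the anchors.* If $v$ is $s$-closed, then $a_s(v)=v$. Otherwise let $R$ be the topmost ancestor of $v$ of size below $s$. By Lemma A.1, the anchor is a binder on the path from $R$ to $v$.

Suppose it is not among the first $k$ binders on that path. All indices are below $k$, so each of its free binders would lie on that path and have size below $s$. As the anchor is $s$-closed, it must be closed. Closed nodes are $s$-closed, so it is then the deepest closed ancestor of $v$.

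This leaves at most $k+1$ candidates. We test each and take the deepest that is $s$-closed.

*Step 4: the sized subjects.* Let $u$ be an anchor, and take a grammar with $O(g)$ rules for its subject. Make copies $X_0,\dots,X_k$ of each symbol $X$. The copy $X_\delta$ stands for $X$ under $\delta$ binders of the subject, where $\delta=k$ means at least $k$.

- A rule $T=\underline i$ is kept if $i<\delta$. Otherwise its right side becomes $\langle s\rangle$, where $s$ is the size of the binder that the index $i-\delta$ denotes at $u$. If there is no such binder, the copy is never used.
- In a layer, a side term $T$ becomes $T_\delta$.
- A right side $K[X]$ becomes $K_\delta[X_{\min(k,\,\delta+\Lambda(K))}]$.

This gives a grammar with $O(gk)$ rules for $\mathrm{sized}(u)$. Represent each context by the two words before and after its hole. This turns the grammar into a straight-line program for the preorder word. There are at most $g+1$ anchors, so the whole signature has a program of size $O(g^2k)$.

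*Step 5: the factorization.* By the first fact, there are $O(g^2k)$ factors, and each is described by $O(g)$ bits. By the second fact, the length of the next factor and its leftmost occurrence can both be found by binary search in polynomial time. ∎

### A.5 Inequivalence Has Short Certificates

Let $\mathrm{dep}(v)$ be the smallest set of nodes that contains $v$ and the free binders of each of its members.

**Lemma A.2.** We have $v\sim w$ if and only if $|v|=|w|$ and every $B\in\mathrm{dep}(v)$ has a *counterpart*, meaning an ancestor $B'$ of $w$ with $\mathrm{sized}(B')=\mathrm{sized}(B)$.

*Proof.* If $v\sim w$, then repeated use of Lemma 2.7 shows that each $B\in\mathrm{dep}(v)$ is equivalent to an ancestor of $w$, which is a counterpart.

Conversely, counterparts are unique, since they are determined by their size. We prove $B\sim B'$ by induction from the top down. Let $r$ be a free occurrence of $B$, with binder $E\in\mathrm{dep}(v)$. The binder of $B'\cdot r$ is an ancestor of $w$ of size $|E|$, so it is $E'$. By induction $E\sim E'$, and Lemma 2.7 gives $B\sim B'$. Finally, $|v|=|w|$ makes $w$ the counterpart of $v$. ∎

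It remains to certify membership in $\mathrm{dep}$. Let $Y$ be a binder, and let $B$ be a binder among its ancestors. Let $Q$ be the context from $B$ down to the body of $Y$. Number its λ-layers $0,\dots,y$, so that $B$ has number $0$ and $Y$ has number $y$.

The *attachments* are the side terms of $Q$ and the body of $Y$. The *level* of an attachment is the number of the last λ-layer above it. An attachment $T$ at level $\ell$ and an index $\delta\in\mathrm{FV}(T)$ with $1\le\delta\le\ell$ give the integer interval

$$J(\ell,\delta)=\{\,m:\ell-\delta<m\le\ell\,\}.$$

**Lemma A.3.** We have $B\in\mathrm{dep}(Y)$ if and only if these intervals cover $\{1,\dots,y\}$.

*Proof.* The index $\delta$ of an attachment at level $\ell$ refers to binder $\ell-\delta$. The attachment lies inside binder $m$ exactly when $m\le\ell$. So for $0\le\tau<m\le y$, binder $\tau$ is a free binder of binder $m$ exactly when some interval $J(\ell,\delta)$ with $\ell-\delta=\tau$ contains $m$.

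If the intervals cover, we can thus move from any binder $m\ge1$ to a free binder with a smaller nonnegative number. Starting at $y$, we reach $0$.

Conversely, let $y=m_0>m_1>\dots>m_r=0$ be a sequence in which each binder is a free binder of the previous one. The step from $m_i$ to $m_{i+1}$ gives an interval that contains $m_{i+1}+1,\dots,m_i$. Together these intervals cover. ∎

**Lemma A.4.** For each term symbol $T$ there is a set $\Delta_T\subseteq\mathrm{FV}(T)$ with at most $3g$ elements that has the following property. The union of the intervals from all attachments of $T$ does not change if we use only $\delta\in\Delta_T$.

*Proof.* Only indices $1\le\delta\le y<2^g$ matter. Fix $0\le j<g$, and consider the free indices of $T$ with $2^j\le\delta<2^{j+1}$. If there are any, keep the largest one, $\delta^*$.

For a level $\ell\ge2^{j+1}$, we have $\delta^*\le\ell$ and $J(\ell,\delta)\subseteq J(\ell,\delta^*)$. So these levels need no other index from this range.

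The remaining pairs satisfy $2^j\le\delta\le\ell<2^{j+1}$. Then $\ell-\delta<2^j\le\ell$, so all of their intervals contain the point $2^j$. Their union is therefore the union of an interval that reaches furthest left and one that reaches furthest right. Keep the indices of those two as well. ∎

**Lemma A.5.** Given explicit sets $\Delta_T$ of polynomial size, we can decide in polynomial time whether the intervals $J(\ell,\delta)$ with $\delta\in\Delta_T$ cover $\{1,\dots,y\}$.

*Proof.* Let $\rho_T(\ell)$ be the largest $\delta\in\Delta_T$ with $\delta\le\ell$, or $0$ if there is none. Scan $Q$ from the inside out with a counter $e$, initially $\rho_T(y)$ for the body $T$ of $Y$.

- A side term $T$ at level $\ell$ replaces $e$ by $\max(e,\rho_T(\ell))$.
- A λ-layer with number $m\ge1$ fails if $e=0$, and otherwise decrements $e$.

We stop at layer $0$. On reaching λ-layer $m$, the counter equals the maximum of $0$ and all values $\rho_T(\ell)-(\ell-m)$, taken over the attachments at levels $\ell\ge m$. It is positive exactly when $m$ is covered. So the scan succeeds exactly when the intervals cover.

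To perform the scan without unfolding, cut $Q$ just above each λ-layer whose number belongs to some $\Delta_T$. This gives polynomially many pieces, and Lemma 2.11 gives a symbol for each. Within a piece, every $\rho_T$ is constant.

Each layer of a piece then acts as a partial function $e\mapsto\max(e-\alpha,\beta)$ with domain $e\ge\gamma$. The triple $(\alpha,\beta,\gamma)$ is $(1,0,1)$ for a λ-layer and $(0,\rho_T,0)$ for a side term $T$. Applying $(\alpha_1,\beta_1,\gamma_1)$ and then $(\alpha_2,\beta_2,\gamma_2)$ gives a function of the same form, with

$$\alpha=\alpha_1+\alpha_2,\qquad \beta=\max(\beta_1-\alpha_2,\ \beta_2),\qquad \gamma=\begin{cases}\gamma_1&\text{if }\beta_1\ge\gamma_2,\\ \max(\gamma_1,\ \gamma_2+\alpha_1)&\text{otherwise.}\end{cases}$$

All numbers have $O(g)$ bits. We evaluate the function of each piece bottom-up over the context rules, and apply the pieces in turn. ∎

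**Proof of Theorem 4.4, membership in coNP.** If $|v|\ne|w|$, no certificate is needed. Otherwise, by Lemma A.2, we must exhibit a node $B\in\mathrm{dep}(v)$ without a counterpart. The certificate has three parts.

1. The ancestor $B$ of $v$.
2. If $w$ has an ancestor $B'$ of size $|B|$, an offset at which the preorder words of $\mathrm{sized}(B)$ and $\mathrm{sized}(B')$ differ.
3. If $B\ne v$, a free occurrence of $v$ whose binder $Y$ satisfies $B\in\mathrm{dep}(Y)$. It comes with a set $\Delta_T$ of at most $3g$ indices for each of the $O(g)$ attachment symbols $T$ of $Q$. Each index is accompanied by the preorder number of an occurrence in $T$, which shows that it is free in $T$.

The verifier checks the offset and the occurrences using Lemma 2.11, and checks the cover using Lemma A.5. It only uses genuine intervals, so acceptance implies $B\in\mathrm{dep}(v)$ by Lemma A.3, and hence $v\not\sim w$. Conversely, if $v\not\sim w$, then Lemmas A.2 to A.4 provide a certificate that is accepted. ∎

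### A.6 Lower Bounds

**Lemma A.6.** Let $S$ be a term whose free indices are at most $z$. In the closed term

$$\lambda^z\,\Big(\big(\lambda\,(I\ \mathbf S)\big)\ \big(\lambda\,(I\ I\ \mathbf S)\big)\Big),$$

the two marked copies of $S$ are equivalent if and only if $0\notin\mathrm{FV}(S)$. The same holds for ordinary α-equivalence, when all binders are given distinct names.

*Proof.* The copies have the same subject. A free index $i\ge1$ denotes the same binder in both. The free index $0$ denotes two binders of different sizes, which are distinct and inequivalent. Apply Lemma 2.7. ∎

**Proof of Theorem 4.4, hardness.** Take an instance of subset sum with positive weights $a_1,\dots,a_m$ and target $z$, all in binary. Define

$$S_0=\underline z,\qquad S_j=S_{j-1}\ \big(\lambda^{a_j}S_{j-1}\big).$$

By induction, $\mathrm{FV}(S_m)$ consists of the nonnegative numbers $z-\sum_{j\in A}a_j$ for $A\subseteq\{1,\dots,m\}$. So $0\in\mathrm{FV}(S_m)$ exactly when the instance has a solution.

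By repeated doubling, the context $\lambda^a\,\Box$ needs $O(1+\log a)$ rules. Lemma A.6 with $S=S_m$ therefore gives a polynomial-time reduction from subset sum to inequivalence. The only indices in the term are $0$ and $z$. ∎

**Proof of Theorem 3.5(b).** By color coding [1], detecting a cycle of fixed length $c$ reduces to $O(\log m)$ instances of detecting a closed walk of length $c$ in a subgraph. Each instance colors the vertices with the residues modulo $c$ and keeps only the edges from one residue to the next.

Consider one instance, with graph vertices $0,\dots,\nu-1$. After removing isolated vertices, $\nu\le2m$. If $a$ has out-neighbors $b_1,\dots,b_r$, define

$$W_{a,0}=\underline a,\qquad W_{a,j+1}=I\ W_{b_1,j}\cdots W_{b_r,j}\quad(0\le j<c).$$

Then $\mathrm{FV}(W_{a,j})$ is the set of endpoints of the walks of length $j$ that start in $a$. Next define

$$S_\nu=I,\qquad S_a=W_{a,c}\ (\lambda\,S_{a+1})\quad(0\le a<\nu).$$

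In $S_0$, the term $W_{a,c}$ lies under exactly $a$ binders. So $0\in\mathrm{FV}(S_0)$ exactly when $a\in\mathrm{FV}(W_{a,c})$ for some $a$, that is, when there is a closed walk of length $c$.

Lemma A.6 with $S=S_0$ and $z=\nu$ gives a hash-consed term with $O(cm)$ vertices, which we can build in linear time. One equivalence test decides the instance, and the bound follows. ∎
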